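# Maximal association between a random vector and a categorical variable: exact limits and an entropy threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Moon and Jung measure the association between a real-valued variable and a categorical variable $Y$ by sorting the sample and counting adjacent pairs with equal labels. For a predictor $W\in\mathbb R^d$, we study the maximum of their coefficient over all linear scores $\beta^\top W$. The distribution of $Y$ is fixed, $d\ge2$ may grow with $n$, and the two-dimensional projections of $W$ satisfy a uniform regularity condition that covers well-conditioned log-concave classes.

Under independence and $d=o(n/\log n)$, the maximum is asymptotic to $\kappa\sqrt{2(d-1)\log n/n}$, where $\kappa^2$ is the usual null variance. The same law holds for Chatterjee's rank correlation with a continuous response. When $d\log n/n\to\alpha<\infty$, we find the limit under general dependence. It is the population coefficient with conditional independence of two copies of $Y$ relaxed to conditional mutual information at most $\alpha$. In particular, independent predictors produce a perfect apparent association as soon as $d$ reaches $nH(Y)/\log n$, where $H$ is Shannon entropy.

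For Gaussian predictors this threshold is optimal, including its constant. Below it, the maximized coefficient detects every noiseless single-index relation with at most $V_n=o(n)$ label changes. Above it, no test can do so if $V_n=n^{1-o(1)}$.

## 1 Introduction

A categorical outcome is rarely studied against a single measurement. A tumour subtype, for instance, is compared with many expression levels at once, usually through a linear score chosen from the data. It is therefore important to know how much association such a choice can create.

For one real-valued predictor, Chatterjee (2021) introduced a rank coefficient that estimates the dependence measure of Dette, Siburg and Stoimenov (2013). Its limit theory is developed in Lin and Han (2022) and Kroll (2024), and efficient estimation is studied by Dette and Han (2026). Kim, Moon and Jung (2026) observed that, for a nominal response, the coefficient depends on the integer coding. They proposed a label-invariant measure $\xi'$ with an adjacent-match estimator $\xi_n'$, and they left multivariate predictors open.

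One route to several predictors uses nearest-neighbour graphs (Azadkia and Chatterjee, 2021), whose error bounds are of nonparametric order $n^{-c/d}$. We take the route of projection pursuit (Friedman and Tukey, 1974) and consider
$$
\xi_n^*=\max_{\beta\ne0}\ \xi_n'(\beta^\top W,Y).
$$
This statistic depends neither on the coding of $Y$ nor on the affine coordinates used for $W$.

Much is known about what a search over directions can do to an empirical distribution. For Gaussian data, all projections look alike when $d=o(n)$ (Bickel, Kur and Nadler, 2018). For $d$ proportional to $n$, Montanari and Zhou (2022) give inner and outer bounds on the attainable distributions, with and without labels. Random binary labels become linearly separable at $d\approx n/2$ (Cover, 1965), and Fan, Shao and Zhou (2018) describe maximal spurious Pearson correlations.

These results do not determine $\xi_n^*$, which depends on the arrangement of labels at the scale $1/n$. Cover's (1967) count of linearly inducible orderings gives an upper bound. That count does not show that the bound is attained, and for fixed $d$ it turns out to be too large by a factor $\sqrt2$.

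We determine the first-order behaviour of $\xi_n^*$ under the regularity condition in Assumption 3.2. The main step shows that directions separated by an angle much larger than $1/n$ produce nearly independent local arrangements, even at the level of large deviations. The search therefore behaves like a search over $n^{d-1}$ independent local shuffles, as in the random energy model of Derrida (1981). This yields a sharp null law and an exact formula for the inflation under general dependence. It also shows that overfitting becomes complete at a dimension where the empirical distributions of all projections are still accurate. For Gaussian predictors, the same dimension is the limit of what any test can detect among noiseless single-index models with $n^{1-o(1)}$ label changes.

Section 2 defines the coefficient and an information-constrained relaxation of $\xi'$. Section 3 states the asymptotic results, and Section 4 discusses their scope. All proofs are in Appendix A.

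## 2 A coefficient for vector-valued–categorical association

### 2.1 Definition

Unless stated otherwise, $Y$ takes values in $\{1,\dots,k\}$, $k\ge2$, with fixed probabilities $p_j>0$. Put
$$
B=\sum_jp_j^2,\qquad \rho=\sum_jp_j^3,\qquad H(p)=-\sum_jp_j\log p_j,\qquad \kappa^2=\frac{B(1+B)-2\rho}{(1-B)^2}.
$$
For a real-valued $X$, let $g_j(x)=P(Y=j\mid X=x)$ and $g=(g_1,\dots,g_k)$. Given an i.i.d. sample, let $Y_{(1)},\dots,Y_{(n)}$ be the labels sorted by $X$, with ties broken by index. The coefficients of Kim, Moon and Jung are
$$
\xi'(X,Y)=\frac{A-B}{1-B},\qquad \xi_n'(X,Y)=\frac{A_n-B_n}{1-B_n},
$$
where
$$
A=E\|g(X)\|_2^2,\qquad A_n=\frac1{n-1}\sum_{i<n}\mathbf 1\{Y_{(i)}=Y_{(i+1)}\},
$$
and $B_n$ is the sum of the squared sample proportions. We set $\xi'_n=0$ if $B_n=1$. Under independence, $\sqrt n\,\xi_n'\to N(0,\kappa^2)$ with $\kappa>0$ (their Theorem 3.2).

For $W\in\mathbb R^d$, define
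$$
\xi^*=\sup_{|\beta|=1}\xi'(\beta^\top W,Y),\qquad \xi_n^*=\max_{|\beta|=1}\xi_n'(\beta^\top W,Y).
$$
The dimension $d\ge2$ and the law of $(W,Y)$ may depend on $n$, and so may $\xi^*$.

### 2.2 Basic properties

**Proposition 2.1 (Basic properties of $\xi^*$).**

1. $\xi^*\in[0,1]$, and $\xi^*=0$ if and only if $W$ and $Y$ are independent.
2. Both $\xi^*$ and $\xi_n^*$ are unchanged by permutations of the labels and by invertible affine maps of $W$.
3. In a single-index model $P(Y=j\mid W)=g_j(\beta_0^\top W)$, we have $\xi^*=\xi'(\beta_0^\top W,Y)$.

### 2.3 Connection to mutual information

The term $A$ is the probability that two conditionally independent copies of $Y$ agree. For $\alpha\ge0$, we allow the copies to share $\alpha$ nats of information:
$$
\xi'_\alpha(X,Y)=\sup\left\{\frac{P(Y=Y')-B}{1-B}:\ (X,Y')\overset d=(X,Y),\ \ I(Y;Y'\mid X)\le\alpha\right\}.\tag{1}
$$

**Proposition 2.2 (Properties of $\xi'_\alpha$).**

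1. $\xi'_0=\xi'$, and $\xi'_\alpha=1$ when $\alpha\ge H(Y\mid X)$.
2. $\xi'_\alpha\ge\xi'+(1-\xi')\min\{1,\alpha/\log k\}$.
3. If $X$ and $Y$ are independent, then $\xi'_\alpha=x_p(\alpha)$, the maximum of the ratio in (1) over couplings of $p$ with itself that satisfy $I(Y;Y')\le\alpha$. Moreover, $x_p(\alpha)=1$ if and only if $\alpha\ge H(p)$.

Both propositions are proved in Appendix A.1.

**Example 1 (Balanced classes).** If $p_j=1/k$, the optimal coupling may be symmetrized over the labels. Hence $x_p(\alpha)$ is the solution $x\in[0,1]$ of
$$
\frac{1+(k-1)x}{k}\log\{1+(k-1)x\}+\frac{(k-1)(1-x)}{k}\log(1-x)=\min\{\alpha,\log k\}.
$$

## 3 Asymptotic properties of $\xi_n^*$

### 3.1 Convergence to the population coefficient

We begin with a bound that places no condition on the distribution of $W$. Write $V(g)$ for the sum of the total variations of $g_1,\dots,g_k$ on $\mathbb R$.

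**Theorem 3.1 (A distribution-free bound).** Uniformly over all laws of $(W,Y)$ with class probabilities $p$,
$$
\xi_n^*\le\xi^*+O_p\big(\sqrt{d\log n/n}\big).
$$
Uniformly over those laws for which $\xi^*$ is attained in a direction with $V(g)\le V_n$,
$$
|\xi_n^*-\xi^*|=O_p\big(\sqrt{d\log n/n}+V_n/n\big).
$$

The proof, in Appendix A.2, is a symmetrization argument. In many such bounds the logarithm is an artefact. The next results show that here it is not.

### 3.2 The maximum under independence

**Assumption 3.2.** There are a constant $K$ and a nondecreasing function $\omega$ with $\omega(0+)=0$ such that, for all $n$, all orthonormal $u,v\in\mathbb R^d$ and all real $t$,
$$
E(u^\top W)^2\le K,\qquad d_{TV}\big\{\mathcal L(u^\top W+t,\,v^\top W,\,Y),\ \mathcal L(u^\top W,\,v^\top W,\,Y)\big\}\le\omega(|t|).
$$

By Proposition 2.1, it suffices that the assumption hold after an invertible affine map. It is satisfied in the following settings.

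- The class-conditional laws of $W$ are log-concave, with second-moment matrices bounded above and covariance matrices bounded below. Their planar projections are then log-concave and have a common exponential envelope (Kim and Samworth, 2016). Unimodality along lines gives $\omega(t)=Ct$.
- $W$ is standard Gaussian, and $Y$ depends on a fixed number of its coordinates through a fixed measurable link. This follows from continuity of translation in $L^1$.

In particular, under independence every full-dimensional log-concave $W$ is allowed.

**Theorem 3.3 (Null law below the critical dimension).** Suppose that Assumption 3.2 holds, that $W$ and $Y$ are independent, and that $2\le d=o(n/\log n)$. Then
$$
\sqrt{\frac{n}{2(d-1)\log n}}\ \xi_n^*\ \xrightarrow{p}\ \kappa .
$$
If instead $Y$ is real-valued with a continuous distribution, the same statement holds for the maximum of Chatterjee's $\xi_n(\beta^\top W,Y)$, with $\kappa^2=2/5$.

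The proof is in Appendix A.4. To first order, optimizing over two predictors inflates the coefficient as much as screening $n$ independent predictors. The Wald test for a fixed score, applied to the best score, therefore rejects a true null hypothesis with probability tending to one.

### 3.3 The maximum under dependence

Our main result covers the dimensions at which the inflation is of constant order.

**Theorem 3.4 (Limit at the critical dimension).** Suppose that Assumption 3.2 holds and $d\log n/n\to\alpha\in[0,\infty)$. Then
$$
\xi_n^*-\sup_{|\beta|=1}\xi'_\alpha(\beta^\top W,Y)\ \xrightarrow{p}\ 0 .
$$

A formula of the same kind holds for every statistic that averages a function of a fixed number of consecutive labels. An example is the leave-one-out accuracy of a vote among sorted neighbours. Fix $r\ge2$ and $c:\{1,\dots,k\}^r\to[0,1]$. Sort the sample by $\beta^\top W$, and put
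$$
S(\beta)=\sum_{i=1}^{n-r+1}c(Y_{(i)},\dots,Y_{(i+r-1)}).\tag{2}
$$
For a probability vector $q$, let $\Pi(q)$ be the set of laws $\pi$ of $(Y_1,\dots,Y_r)$ with $Y_1\sim q$ and $(Y_1,\dots,Y_{r-1})\overset d=(Y_2,\dots,Y_r)$. Let
$$
J(\pi)=H(q)-H_\pi(Y_r\mid Y_1,\dots,Y_{r-1}).
$$
For the law $\mu$ of a pair $(X,Y)$, define
$$
\Phi_\alpha(\mu)=\sup\big\{E\langle c,\pi_X\rangle:\ x\mapsto\pi_x\in\Pi(g(x))\text{ measurable},\ EJ(\pi_X)\le\alpha\big\}.
$$
Finally, let $\mu_\beta$ be the law of $(\beta^\top W,Y)$.

**Theorem 3.5 (General local statistics).** Under the conditions of Theorem 3.4,
$$
\frac1n\max_{|\beta|=1}S(\beta)-\sup_{|\beta|=1}\Phi_\alpha(\mu_\beta)\ \xrightarrow{p}\ 0 .
$$

Theorem 3.4 is the case $r=2$, $c(y,y')=\mathbf 1\{y=y'\}$, combined with $B_n\to B$.

**Corollary 3.6 (Thresholds).** Suppose that Assumption 3.2 holds.

1. If $\limsup\xi^*<1$, then $\xi_n^*-\xi^*\xrightarrow p0$ if and only if $d\log n=o(n)$.
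2. If $W$ and $Y$ are independent, then $\xi_n^*\xrightarrow p1$ if and only if $\liminf d\log n/n\ge H(p)$.
3. Let $Y$ instead be continuous and independent of $W$, and let $d\log n/n\to\alpha<\infty$. Then the maximum of Chatterjee's coefficient converges in probability to
$$
\sup\{1-3E|U-U'|:\ U,U'\sim\mathrm{Unif}(0,1),\ I(U;U')\le\alpha\}.
$$

Theorem 3.5 and the corollary are proved in Appendix A.5.

### 3.4 Optimality of the thresholds

One may suspect that these thresholds reflect a poor choice of statistic. They are in fact unavoidable for any procedure that is sensitive to rapidly changing labels.

Let $\mathcal M_n$ be the set of single-index models with $W\sim N(0,I_d)$, class probabilities $p$, and $V(g)\le V_n$. Let $\mathcal M_n^1$ be its noiseless members, for which every $g_j$ takes values in $\{0,1\}$.

**Theorem 3.7 (Information-theoretic thresholds).** Suppose that $V_n=o(n)$ and $\log V_n\sim\log n$.

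1. If $\bar\alpha:=\limsup d\log n/n<H(p)$, reject independence when $\xi_n^*>\{1+x_p(\bar\alpha)\}/2$. This test has size tending to zero, and its power tends to one uniformly on $\mathcal M_n^1$.
2. If $\liminf d\log n/n>H(p)$, then for every test the size plus the largest type II error over $\mathcal M_n^1$ is at least $1-o(1)$.
3. An estimator of $\xi^*$ that is uniformly consistent over $\mathcal M_n$ exists if and only if $d\log n=o(n)$. In that case $\xi_n^*$ is one.

The proof is in Appendix A.6. Its alternatives are periodic functions of a hidden projection, a construction used for computational lower bounds by Bruna, Regev, Song and Tang (2021) and by Song, Zadik and Bruna (2021).

## 4 Discussion

The results have a common interpretation. Each predictor supplies $\log n$ nats with which a linear score can rearrange nearby labels, and formula (1) describes the best use of this budget. A categorical response has finite entropy, so a finite budget per observation is enough to imitate functional dependence completely.

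All statements are of first order. The proofs discard terms of relative size $\log\log n/\log n$, so Theorem 3.3 should not be used as a finite-sample critical value. A permutation calibration of $\xi_n^*$ remains valid. Enumerating the orderings takes time $n^{O(d)}$, and we make no claim about what polynomial-time searches attain. Purely discrete predictors, which violate Assumption 3.2, and the fluctuations around the limits remain open.

## Appendix A: Proofs

Throughout, set
$$
s_n=(d-1)\log n,\qquad b_n=\sqrt{ns_n}.
$$
The letter $C$ denotes constants that do not depend on $n$, $d$, $\beta$, or the small parameters $\varepsilon$ and $\gamma$.

### A.1 Population properties

*Proof of Proposition 2.1.* By Proposition 2.1 of Kim, Moon and Jung, $\xi'\in[0,1]$, and $\xi'$ vanishes exactly under independence. Part 1 follows from the Cramér–Wold theorem applied to the class-conditional laws. For part 2, an invertible affine map preserves the family of linear scores up to shifts and positive factors, and $\xi'$ and $\xi_n'$ are label invariant. In part 3, $P(Y=j\mid\beta^\top W)$ is a conditional expectation of $g_j(\beta_0^\top W)$, so Jensen's inequality applies. ∎

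*Proof of Proposition 2.2.* Mutual information is convex on the couplings with given marginals, and it vanishes only at the product coupling. The choice $Y'=Y$ costs $H(Y\mid X)\le\log k$. This gives part 1, and mixing these two couplings gives part 2. Under independence, averaging the conditional couplings over $x$ does not increase the cost. The maximum is then attained by compactness, and $P(Y=Y')=1$ forces $I(Y;Y')=H(p)$. ∎

### A.2 Preliminary facts and proof of Theorem 3.1

The following facts apply to the sum (2) for any bounded $c$ on any label space.

**(F1)** Suppose that two sorted lists coincide after $D$ items are deleted from each. Then their sums (2) differ by at most $CD$. Moreover, each list has at most $3D$ adjacent pairs that are not adjacent in the other.

**(F2)** Linear scores induce at most $n^{2d}$ orderings of $n$ points, ties included. Indeed, $N$ linear forms on $\mathbb R^d$ have at most $\sum_{i\le d}2^i\binom Ni\le(2N+1)^d$ sign patterns, and here $N=\binom n2$.

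**(F3)** $P\{\mathrm{Bin}(n,\eta)>\gamma n\}\le(e\eta/\gamma)^{\gamma n}$.

**(F4)** By (F1), replacing one observation changes $\max_\beta S(\beta)$ by at most $C$. The bounded differences inequality (McDiarmid, 1989) gives
$$
P\big(|\max_\beta S-E\max_\beta S|\ge\varepsilon b_n\big)\le2\exp(-\varepsilon^2s_n/C).
$$

*Proof of Theorem 3.1.* Let $A_n'(\beta)$ be computed from an independent second sample. Then
$$
\max_\beta A_n(\beta)-\sup_\beta EA_n(\beta)\le E\Big[\max_\beta|A_n(\beta)-A_n'(\beta)|\ \Big|\ \text{first sample}\Big].
$$
Exchange the $i$th observations of the two samples according to independent fair coins. This preserves their joint law. Given the $2n$ points, (F2) leaves at most $(2n)^{2d}$ distinct functions $A_n(\beta)-A_n'(\beta)$ of the coins. Each has mean zero and bounded differences $C/n$. The expected maximum is therefore at most $C\sqrt{d\log n/n}$.

For a fixed direction, write $g_{(i)}=g(X_{(i)})$. As in Section 4.2.2 of Kim, Moon and Jung,
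$$
(n-1)E(A_n\mid X_1,\dots,X_n)=\sum_{i\le n}\|g_{(i)}\|_2^2-\frac{\|g_{(1)}\|_2^2+\|g_{(n)}\|_2^2}2-\frac12\sum_{i<n}\|g_{(i+1)}-g_{(i)}\|_2^2 .
$$
Hence $-1-V(g)/2\le(n-1)(EA_n-A)\le1$. Since $B_n-B=O_p(n^{-1/2})$, the first claim follows. For the second, use the optimal direction, where $A_n-EA_n=O_p(n^{-1/2})$ by bounded differences. ∎

### A.3 Orderings induced by nearby directions

Assumption 3.2 is in force in Appendices A.3–A.5.

Divide $\mathbb R$ into cells $[aw,(a+1)w)$, $a\in\mathbb Z$. The *coarse data* $\mathcal C_\beta$ record, for each $i$, the cell of $\beta^\top W_i$ and the label $Y_i$. Given coarse data $\mathcal C$, let $Q(\cdot\mid\mathcal C)$ place the observations independently and uniformly in their cells. Under $Q$, the orders within cells are independent uniform permutations. A *shuffled copy* in direction $\beta$ is a sample with coarse data $\mathcal C_\beta$ and conditional law $Q(\cdot\mid\mathcal C_\beta)$. Let $\bar\mu_\beta$ be the law of one shuffled observation.

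**Lemma A.1 (Shuffling).**

1. $d_{TV}(\mu_\beta,\bar\mu_\beta)\le2\omega(w)$. There is a shuffled copy in which the observations are moved independently, each with probability at most $2\omega(w)$.
2. Let $\beta,\beta'$ form an angle $\varphi\in(0,\pi)$. There are shuffled copies in both directions whose joint law, given $(\mathcal C_\beta,\mathcal C_{\beta'})$, is $Q(\cdot\mid\mathcal C_\beta)\otimes Q(\cdot\mid\mathcal C_{\beta'})$. The observations are moved independently, each with probability at most $4\omega(2w/\sin\varphi)$.
3. If $E\subset\mathbb R$ has Lebesgue measure at most $\tau$, then $P(\beta^\top W\in E)\le\sqrt\tau+2\omega(\sqrt\tau)$.

If $W$ and $Y$ are independent, the original and shuffled positions can be taken jointly independent of the labels.

*Proof.* Continuity of translation in total variation implies that the projections have densities. For a density $f$ on $\mathbb R^m$ and its average $\bar f$ over cubes of side $w$,
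$$
\|f-\bar f\|_1\le w^{-m}\int_{[-w,w]^m}\|f(\cdot+t)-f\|_1\,dt .
$$
Apply this within each class and sum over the classes. Under independence, apply it to $W$ alone. For $m=2$, a shift of $(\beta^\top W,\beta'^\top W)$ by $t\in[-w,w]^2$ corresponds to a shift of length at most $2w/\sin\varphi$ in the plane of $\beta$ and $\beta'$. Maximal couplings, conditional on the cells and the label, now give parts 1 and 2. Part 3 follows from part 1 with $w=\sqrt\tau$, because the averaged density is at most $1/w$. ∎

**Lemma A.2 (Reduction to a net).** Suppose that $s_n=O(n)$. There is a deterministic set $\mathcal N$ of directions with $\log|\mathcal N|\le(1+o(1))s_n$ that has the following property. For each $\gamma>0$, with probability tending to one, every direction induces the same ordering as some member of $\mathcal N$ after at most $\gamma n$ observations are deleted.

*Proof.* Let $\delta=1/(n\log n)$. Take a $\delta$-net $\mathcal N$ of the sphere with at most $2d(1+2/\delta)^{d-1}$ points (Rudelson and Vershynin, 2009, Proposition 2.1).

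Choose $R$ with $K/R^2\le\gamma/4$. Since $d=o(n)$, the Vapnik–Chervonenkis theorem applies to half-spaces. With probability tending to one, for every unit vector $u$, at most $\gamma n/2$ indices satisfy $|u^\top W_i|>R$.

For $\beta^*\in\mathcal N$, call $i$ *crowded* if $|\beta^{*\top}(W_i-W_j)|\le2R\delta$ for some $j<i$. Given the earlier observations, this requires $\beta^{*\top}W_i$ to lie in a set of measure at most $4R/\log n$. By Lemma A.1(3), the number of crowded indices is dominated by $\mathrm{Bin}(n,\eta)$ with $\eta\to0$. Since $|\mathcal N|=e^{O(n)}$, (F3) shows that, with probability tending to one, this number is at most $\gamma n/2$ for all $\beta^*\in\mathcal N$.

Now let $|\beta-\beta^*|\le\delta$. Delete the crowded indices and those with $|(\beta-\beta^*)^\top W_i|>R\delta$. The remaining scores are more than $2R\delta$ apart in direction $\beta^*$, and each changes by at most $R\delta$. Their order is therefore preserved. ∎

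The next lemma turns a lower bound for one direction into a lower bound for the maximum. Its last step, which boosts a second moment bound by concentration, follows Frieze (1990).

**Lemma A.3 (Attainment).** Let $nw=o(\log n)$ and $\eta_n=4\omega(4nw/\log n)$. Let $\mathcal K$ be the set of directions within distance $1/\log n$ of a direction $\beta_0$. Let $G$ be a set of coarse data, $U$ a statistic of a shuffled copy, and $t_n$ a real number. All of these may depend on $n$. Suppose that the following hold for large $n$, uniformly in $\beta\in\mathcal K$.

* **(a)** $P(\mathcal C_\beta\in G)\ge1/2$.
* **(b)** For some fixed $\theta\in(0,1)$, $Q(U\ge t_n\mid\mathcal C)\ge e^{-(1-\theta)s_n}$ for all $\mathcal C\in G$.
* **(c)** For any fixed $\varepsilon,M>0$,
$$
P\big(\mathcal C_\beta\in G,\ |S(\beta)-U_\beta|>\varepsilon b_n\big)\le e^{-Ms_n},
$$
whenever $U_\beta$ is computed from a copy in Lemma A.1 that moves each observation with probability at most $\eta_n$.

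Then $\max_\beta S(\beta)\ge t_n-o_p(b_n)$.

*Proof.* Put $\delta=\log n/n$. The ball of radius $1/(2\log n)$ in $\beta_0^\perp$ contains a $\delta$-separated set with at least $\{n/(2\log^2n)\}^{d-1}$ points. Lifting it by $u\mapsto u+\sqrt{1-|u|^2}\,\beta_0$ gives a set $\mathcal P\subset\mathcal K$ with $|\mathcal P|\ge e^{(1-o(1))s_n}$. Any two members satisfy $\sin\varphi\ge\delta/2$. Thus Lemma A.1(2) applies to them with moving probability at most $\eta_n$.

Fix $\lambda>0$ and define
$$
F(s)=\exp\{-\lambda s_n(t_n-s)_+/b_n\},\qquad q(\mathcal C)=E_Q\{F(U)\mid\mathcal C\},
$$
$$
L_\beta=\mathbf 1\{\mathcal C_\beta\in G\}\frac{F(S(\beta))}{q(\mathcal C_\beta)},\qquad \tilde L_\beta=\mathbf 1\{\mathcal C_\beta\in G\}\frac{F(U_\beta)}{q(\mathcal C_\beta)} .
$$
By (b), $q\ge e^{-(1-\theta)s_n}$ on $G$, so both variables are at most $e^{(1-\theta)s_n}$. By (a), $E\tilde L_\beta\in[1/2,1]$. For distinct $\beta,\beta'\in\mathcal P$, conditional independence gives $E\tilde L_\beta\tilde L_{\beta'}\le1$.

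Outside the event in (c), $L_\beta$ and $\tilde L_\beta$ agree within a factor $e^{\lambda\varepsilon s_n}$. Taking $M=3$ and letting $\varepsilon$ be arbitrarily small, we obtain uniformly
$$
EL_\beta=e^{o(s_n)},\qquad EL_\beta L_{\beta'}\le e^{o(s_n)},\qquad EL_\beta^2\le e^{(1-\theta+o(1))s_n}.
$$
Hence $Z=|\mathcal P|^{-1}\sum_{\beta\in\mathcal P}L_\beta$ satisfies $EZ=e^{o(s_n)}$ and $EZ^2\le e^{o(s_n)}$. The Paley–Zygmund inequality gives $P(Z\ge EZ/2)\ge e^{-o(s_n)}$.

On this event some $\beta$ has $L_\beta\ge e^{-o(s_n)}$. For large $n$ this implies $F(S(\beta))\ge e^{-s_n}$, that is, $S(\beta)\ge t_n-b_n/\lambda$. Comparison with (F4) yields
$$
E\max_\beta S\ge t_n-b_n/\lambda-o(b_n).
$$
Since $\lambda$ is arbitrary and $s_n\to\infty$, a second use of (F4) completes the proof. ∎

### A.4 The maximum under independence

We use two classical inequalities.

- *Freedman (1975).* A martingale started at zero, with increments bounded by $a$, satisfies $P(S\ge t,\langle S\rangle\le v)\le\exp[-t^2/\{2(v+at)\}]$.
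- *Kolmogorov's lower bound* (Ledoux and Talagrand, 1991, Lemma 8.1). Consider sums $S$ of independent centred variables bounded by $a$, with total variance $v$. If $t/\sqrt v\to\infty$ and $ta/v\to0$, then $P(S>t)\ge\exp\{-(1+o(1))t^2/(2v)\}$.

*Proof of Theorem 3.3.* Let $c$ be a bounded symmetric kernel with $Ec(y,Y)=0$ for all $y$. Put $\sigma^2=Ec(Y_1,Y_2)^2$, and suppose $\sigma>0$. We show that the sum (2), with $r=2$, satisfies
$$
\max_\beta S(\beta)/b_n\xrightarrow p\sigma\sqrt2.\tag{3}
$$

*Reduction to (3).* For $\xi_n'$, take $c(y,y')=\mathbf 1\{y=y'\}-p_y-p_{y'}+B$. Then $\sigma=\kappa(1-B)$, and uniformly in $\beta$,
$$
A_n(\beta)-B_n=S(\beta)/n+O_p(n^{-1/2}).
$$
For Chatterjee's coefficient, we may take $Y$ uniform on $(0,1)$. Put
$$
c(y,y')=2-3|y-y'|-3y(1-y)-3y'(1-y'),
$$
for which $\sigma^2=2/5$. The normalized ranks differ from the $Y_i$ by $O_p(n^{-1/2})$ uniformly in $i$. Hence $\xi_n=S(\beta)/n+O_p(n^{-1/2})$ uniformly in $\beta$. In both cases the error is $o_p(b_n/n)$.

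Given all positions, the sum of $c$ over any $D$ adjacent pairs of one ordering is a martingale with bounded increments. Azuma's inequality gives
$$
P(|\text{sum}|>t\mid\text{positions})\le2\exp\{-t^2/(CD)\}.\tag{4}
$$

*Upper bound.* Let $v(y)=Ec(y,Y)^2$. The event $\sum_iv(Y_i)\le(1+\varepsilon)n\sigma^2$ has probability tending to one. On it, the predictable variation of $S(\beta)$ is at most $(1+\varepsilon)n\sigma^2$ for each fixed $\beta$. Since $b_n=o(n)$, Freedman's inequality and a union bound over $\mathcal N$ give
$$
\max_{\beta\in\mathcal N}S(\beta)\le(\sigma\sqrt2+o_p(1))b_n .
$$
Next, condition on predictors for which the conclusion of Lemma A.2 holds. By (F2), there are at most $e^{4s_n}$ orderings. By (F1) and (4), each sum differs from that of its net direction by more than $\varepsilon b_n$ with probability at most $4\exp\{-\varepsilon^2s_n/(C\gamma)\}$. A union bound with $\gamma$ small proves the upper half of (3).

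*Lower bound.* Choose $m\to\infty$ with $m=o(\log n)$ and $m^2b_n/n\to0$, and set $w=m/n$. Call a cell *overfull* if it contains more than $m^2$ observations. Let $U$ be the sum of $c$ over adjacent pairs lying in a common cell that is not overfull.

Let $D_0$ be the number of nonempty cells plus the number of observations in overfull cells. It depends only on the positions, and $U$ omits at most $D_0$ pairs. We claim that $ED_0=o(n)$, uniformly in $\beta$. For every $R$,
$$
E(\text{number of nonempty cells})\le2R/w+2+nK/R^2.\tag{5}
$$
The cells of probability greater than $w\sqrt m$ have total length at most $m^{-1/2}$. By Lemma A.1(3), their total probability is $o(1)$. An observation in any other cell has on average at most $m^{3/2}$ companions. By Markov's inequality, its cell is overfull with probability $o(1)$. This proves the claim.

Under $Q(\cdot\mid\mathcal C)$, the statistic $U$ is a sum of independent cell contributions bounded by $Cm^2$. Let $e(\mathcal C)$ and $v(\mathcal C)$ be its mean and variance. Terms belonging to distinct pairs are uncorrelated, so $Ee(\mathcal C_\beta)^2\le n\sigma^2$. Thus $e(\mathcal C_\beta)=o_p(b_n)$.

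Given that a cell has $N\in[1,m^2]$ members, its contribution has second moment $(N-1)\sigma^2$. Its mean given the labels is $(2/N)\sum_{i<j}c(Y_i,Y_j)$, which has second moment at most $2\sigma^2$. Therefore
$$
E\{v(\mathcal C_\beta)\mid\text{positions}\}=n\sigma^2+O(D_0).
$$
Given the positions, the cell variances are independent and bounded by $Cm^4$. Chebyshev's inequality now gives $v(\mathcal C_\beta)=n\sigma^2+o_p(n)$.

For $\gamma_n\to0$ slowly enough, condition (a) of Lemma A.3 therefore holds with any $\beta_0$ and
$$
G=\{D_0\le\gamma_nn,\ \ |e|\le\gamma_nb_n,\ \ |v-n\sigma^2|\le\gamma_nn\}.
$$
Let $t_n=xb_n$ with $0<x<\sigma\sqrt2$. On $G$, Kolmogorov's bound gives
$$
Q(U\ge t_n\mid\mathcal C)\ge\exp\{-(1+o(1))x^2s_n/(2\sigma^2)\},
$$
which implies (b).

For (c), let $D$ be the number of moved observations. By (F1), $S(\beta)-U_\beta$ is a difference of two sums, each over at most $3D+D_0$ adjacent pairs of one ordering. For any fixed $\gamma>0$, (F3) and (4) eventually bound the probability in (c) by
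$$
(e\eta_n/\gamma)^{\gamma n}+4\exp\{-\varepsilon^2s_n/(C\gamma)\}.
$$
Since $\eta_n\to0$ and $\gamma$ is arbitrary, (c) holds. Apply Lemma A.3 and let $x\uparrow\sigma\sqrt2$. ∎

### A.5 The maximum under dependence

Now $0\le c\le1$. The function $J$ is continuous. It is convex on each $\Pi(q)$, because conditional entropy is concave, and it vanishes at $q^{\otimes r}$.

**Lemma A.4 (Continuity).** $\Phi_\alpha(\mu)$ is uniformly continuous in $(\alpha,\mu)$, where $\alpha\ge0$ and laws are compared in total variation.

*Proof.* Let $\alpha<\alpha'$. Mixing with the product law gives $\Phi_{\alpha'}-\Phi_\alpha\le1-\alpha/\alpha'$. By the chain rule and shift invariance, $\mathrm{KL}(\pi\|q^{\otimes r})\le rJ(\pi)$. Pinsker's inequality then gives $\Phi_{\alpha'}-\Phi_0\le\sqrt{r\alpha'}$. These two bounds prove uniform continuity in $\alpha$.

Given $q$ and $q'$, consider the channel that keeps label $j$ with probability $\min(1,q'_j/q_j)$ and otherwise draws from the normalized vector $(q'-q)_+$. Apply it independently to the $r$ coordinates. This maps $\pi\in\Pi(q)$, measurably, to some $\pi'\in\Pi(q')$ with $d_{TV}(\pi,\pi')\le r\|q-q'\|_1$.

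If $d_{TV}(\mu,\mu')\le\tau$, the conditional class probabilities satisfy $E_\mu\|g(X)-g'(X)\|_1\le4\tau$. Transfer each $\pi_x$ from $g(x)$ to $g'(x)$. By uniform continuity of $J$, both $E\langle c,\pi_X\rangle$ and $EJ(\pi_X)$ change by an amount that tends to zero with $\tau$, uniformly. Replacing the law of $X$ changes them by a further $O(\tau)$. Continuity in $\alpha$ completes the proof. ∎

The next lemma is a standard consequence of the method of Markov types (Whittle, 1955; Csiszár, 1998). The *type* of a word is the empirical law of its cyclic windows of length $r$. It belongs to $\Pi(q)$, where $q$ is the vector of letter frequencies.

**Lemma A.5 (Random arrangements).** Arrange $N$ labels with frequencies $q$ uniformly at random.

1. There are at most $(N+1)^C$ types, and type $\pi$ has probability at most $(N+1)^Ce^{-NJ(\pi)}$.
2. For each $\varepsilon>0$ there is $N_0$ such that the following holds for all $N\ge N_0$, all $q$ and all $\pi\in\Pi(q)$. With probability at least $e^{-N\{J(\pi)+\varepsilon\}}$, the sum of $c$ over the windows of the word is at least $N(\langle c,\pi\rangle-\varepsilon)$.

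*Proof.* Write $h(\pi)=H_\pi(Y_r\mid Y_1,\dots,Y_{r-1})$. The number of arrangements lies between $(N+1)^{-k}e^{NH(q)}$ and $e^{NH(q)}$.

For part 1, consider the Markov chain of order $r-1$ defined by $\pi$. Given its first $r-1$ letters, every word of type $\pi$ has probability at least $e^{-Nh(\pi)}$. Hence there are at most $k^{r-1}e^{Nh(\pi)}$ such words.

For part 2, compactness reduces the claim to sequences with $N\to\infty$, $q_N\to q$ and $\pi_N\to\pi$. Let $\pi^\tau$ be the mixture of $\pi$ with the uniform law, the latter having weight $\tau$. Its Markov chain is irreducible. By the ergodic theorem, for large $N$ there are at least $e^{N\{h(\pi^\tau)-\tau\}}$ words whose types are within $\tau$ of $\pi^\tau$ in total variation.

Changing at most $3\tau N$ letters gives each such word the frequencies $q_N$. This map is at most $\sum_{i\le3\tau N}\binom Nik^i$ to one. Each resulting word has sum at least $N(\langle c,\pi\rangle-C\tau)$. Dividing by $e^{NH(q_N)}$ and taking $\tau$ small proves the claim. ∎

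*Proof of Theorem 3.5.* For given coarse data, let $N_a$ and $q_a$ be the count and the label frequencies in cell $a$. Let $\hat\mu$ be the histogram law, which spreads each observation uniformly over its cell. By convexity of $J$,
$$
n\Phi_\alpha(\hat\mu)=\max\Big\{\sum_aN_a\langle c,\pi_a\rangle:\ \pi_a\in\Pi(q_a),\ \sum_aN_aJ(\pi_a)\le n\alpha\Big\}.\tag{6}
$$

*Upper bound.* Fix $\varepsilon\in(0,1)$. Choose a fixed $w$ so small that
$$
2\omega(w)\le\varepsilon\qquad\text{and}\qquad\{2e\omega(w)/\varepsilon\}^{\varepsilon}\le e^{-\alpha-1}.
$$
Choose a fixed finite set of *central* cells that has probability at least $1-\varepsilon$ in every direction.

Let $\mathcal T_\beta$ be the event that the empirical and true probabilities of the pairs (central cell, label) differ by at most $\varepsilon$ in total. Since $d=o(n)$, the Vapnik–Chervonenkis theorem shows that all $\mathcal T_\beta$ hold simultaneously with probability tending to one. On $\mathcal T_\beta$, at most $2\varepsilon n$ observations are noncentral, and $d_{TV}(\hat\mu,\mu_\beta)\le3\varepsilon$.

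Fix $\beta$ and take the shuffled copy of Lemma A.1(1). By (F3), more than $\varepsilon n$ observations are moved with probability at most $e^{-(\alpha+1)n}$. Let $\pi_a$ be the type in cell $a$ of the copy. By Lemma A.5(1),
$$
Q\Big(\sum_{a\ \mathrm{central}}N_aJ(\pi_a)>n(\alpha+\varepsilon)\ \Big|\ \mathcal C_\beta\Big)\le e^{-n(\alpha+\varepsilon)+O(\log n)}.
$$
Suppose that $\mathcal T_\beta$ holds and neither exceptional event occurs. Only $O(1)+C\varepsilon n$ windows of the copy fail to lie within a single central cell. Use (6), with product laws in the noncentral cells, together with (F1). For large $n$ this gives $S(\beta)/n\le\Phi_{\alpha+\varepsilon}(\hat\mu)+C\varepsilon$.

By Lemma A.4, there is a function $\Delta$ with $\Delta(0+)=0$ such that, uniformly in $\beta$,
$$
P\big\{\mathcal T_\beta,\ S(\beta)/n>\Phi_\alpha(\mu_\beta)+\Delta(\varepsilon)\big\}\le e^{-n(\alpha+\varepsilon)+O(\log n)}.\tag{7}
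$$
The net of Lemma A.2 has at most $e^{n\alpha+o(n)}$ members. A union bound over it, followed by Lemma A.2 and (F1), proves the upper bound.

*Lower bound.* Choose $\beta_0$ with $\Phi_\alpha(\mu_{\beta_0})\ge\sup_\beta\Phi_\alpha(\mu_\beta)-1/n$. If $\alpha=0$, then $\Phi_0$ is linear in $c$, and it suffices to apply (7) to $1-c$ in direction $\beta_0$.

Suppose $\alpha>0$, so that $b_n\sim n\sqrt\alpha$. Put $w=\sqrt{\log n}/n$. We claim that, for $\gamma_n\to0$ slowly enough, condition (a) of Lemma A.3 holds with
$$
G=\{d_{TV}(\hat\mu,\mu_{\beta_0})\le\gamma_n,\ \text{at most }\gamma_nn\text{ cells are nonempty}\}.
$$
The number of nonempty cells is controlled by (5). For every $R$, the Cauchy–Schwarz inequality gives
$$
E\,d_{TV}(\hat\mu,\bar\mu_\beta)\le\sqrt{k(2R/w+2)/n}+K/R^2 .
$$
Lemma A.1 gives $d_{TV}(\bar\mu_\beta,\mu_\beta)\le2\omega(w)$. Finally, add independent $\mathrm{Unif}(0,a)$ noise to the scores. For $\beta\in\mathcal K$ and any $a>0$, this yields
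$$
d_{TV}(\mu_\beta,\mu_{\beta_0})\le2\omega(a)+\frac{E|(\beta-\beta_0)^\top W|}{a}\le2\omega(a)+\frac{\sqrt K}{a\log n}.
$$
These bounds prove the claim.

Fix $\varepsilon\in(0,\alpha/2)$. Let $U$ be the full sum (2) of the shuffled copy, and let
$$
t_n=n\{\Phi_{\alpha-2\varepsilon}(\mu_{\beta_0})-2\varepsilon\}.
$$
For $\mathcal C\in G$, choose maximizers $\pi_a$ in (6) at level $\alpha-2\varepsilon$. Apply Lemma A.5(2) independently in all cells with $N_a\ge N_0$. The other cells contain at most $N_0\gamma_nn=o(n)$ observations. With $Q$-probability at least $e^{-n(\alpha-\varepsilon)}$, we obtain
$$
U\ge n\{\Phi_{\alpha-2\varepsilon}(\hat\mu)-\varepsilon\}-o(n)\ge t_n,
$$
where the last step uses Lemma A.4. Since $s_n\sim n\alpha$, this proves (b).

Condition (c) follows from (F1) and (F3), because $|S(\beta)-U_\beta|$ is at most $C$ times the number of moved observations and $\eta_n\to0$. Lemma A.3 now gives $\max_\beta S\ge t_n-o_p(n)$. Let $\varepsilon\downarrow0$ and use Lemma A.4. ∎

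*Proof of Corollary 3.6.* Pass to a subsequence along which $d\log n/n\to\alpha\in[0,\infty]$. If $\alpha=\infty$, keep only $\lceil n\log k/\log n\rceil$ coordinates. This preserves Assumption 3.2 and cannot increase $\xi_n^*$, so Theorem 3.4 gives $\xi_n^*\xrightarrow p1$. For finite $\alpha$, parts 1 and 2 follow from Theorem 3.4 and Proposition 2.2.

For part 3, take $Y$ uniform. Apply Theorem 3.5 to the labels $\lceil kY\rceil$ with $c(a,b)=1-|a-b|/k$. Uniformly in $\beta$, Chatterjee's coefficient equals $3S(\beta)/n-2+O(1/k)+o_p(1)$. Discretizing a coupling of uniform variables cannot increase its mutual information. Conversely, filling the bins of a discrete coupling with independent uniform variables preserves it. The two variational problems therefore differ by $O(1/k)$. Let $k\to\infty$. ∎

### A.6 Optimality of the thresholds

*Proof of Theorem 3.7.* Under independence, Theorem 3.4 along subsequences gives $\xi_n^*\le x_p(\bar\alpha)+o_p(1)$, and $x_p(\bar\alpha)<1$. Under any member of $\mathcal M_n^1$, the labels sorted in the true direction change at most $V_n=o(n)$ times. Hence $\xi_n^*\xrightarrow p1$ uniformly, which proves part 1. Sufficiency in part 3 follows from Theorem 3.1 and Proposition 2.1(3).

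*The alternatives.* Put $L=V_n/(20k\sqrt{\log n})$, so that $\log L\sim\log n$. For $X\sim N(0,1)$, partition $[0,1)$ into intervals $I_j$ with $P(LX\bmod1\in I_j)=p_j$. Let $f(x)=j$ when $Lx\bmod1\in I_j$. For $\theta\in(0,1]$, define
$$
g_j(x)=\theta\mathbf 1\{f(x)=j\}+(1-\theta)p_j .
$$
The corresponding single-index model has class probabilities $p$ and $\xi^*=\theta^2$.

In each of the two tails $|x|>2\sqrt{\log n}$, rearrange $f$ into $k$ intervals while preserving the mass of each class. For large $n$ the modified model belongs to $\mathcal M_n$, and to $\mathcal M_n^1$ if $\theta=1$. It still has $\xi^*=\theta^2$. The law of the sample changes by at most $nP(|X|>2\sqrt{\log n})\to0$ in total variation, so we may compute with the original $f$.

*The second moment.* Draw $\beta$ uniformly from the sphere. Let $\Lambda$ be the likelihood ratio of the resulting mixture against independence. Under independence, $E(\Lambda\mid Y_1,\dots,Y_n)=1$ and
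$$
E(\Lambda^2\mid Y_1,\dots,Y_n)=E_{\beta,\beta'}\prod_{i=1}^nm_{Y_i}(\beta,\beta').
$$
Here $\beta'$ is an independent copy of $\beta$, and
$$
m_j(\beta,\beta')=1+\frac{\theta^2}{p_j^2}\operatorname{Cov}\big(\mathbf 1\{f(\beta^\top W)=j\},\,\mathbf 1\{f(\beta'^\top W)=j\}\big).
$$
We always have $0\le m_j\le1+\theta^2(1/p_j-1)$.

Write $t=\beta^\top\beta'$. The pair $(L\beta^\top W,L\beta'^\top W)\bmod1$ has Fourier coefficients
$$
\exp\{-2\pi^2L^2(a^2+2tab+b^2)\},\qquad(a,b)\in\mathbb Z^2 .
$$
If $L^2(1-|t|)\ge\log n$, its density is therefore uniformly $1+O(n^{-2})$, and so $m_j=1+O(n^{-2})$.

A spherical cap of angular radius $\varphi\le\pi/2$ has probability at most $\frac12\sin^{d-1}\varphi$. The remaining pairs $(\beta,\beta')$ thus have probability at most
$$
(\sqrt{2\log n}/L)^{d-1}=e^{-(1-o(1))s_n}.
$$
Put $H_\theta=\sum_jp_j\log\{1+\theta^2(1/p_j-1)\}$. By the law of large numbers,
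$$
E(\Lambda^2\mid Y_1,\dots,Y_n)\le1+o(1)+\exp\{nH_\theta+o_p(n)-(1-o(1))s_n\}.
$$
If $\liminf s_n/n>H_\theta$, the right side tends to one in probability. The total variation distance between the mixture and independence then tends to zero.

Since $H_1=H(p)$, part 2 follows. For part 3, suppose that $d\log n/n$ stays bounded away from zero along a subsequence. Because $H_\theta\to0$ as $\theta\to0$, there is a fixed $\theta>0$ for which the values $\xi^*=0$ and $\xi^*=\theta^2$ cannot be distinguished along it. This rules out uniform consistency. ∎
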